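# Convex Counterexamples and Sharp Complexity Bounds for Quadratic Regularization Methods with Finite-Difference Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the limits of the $\mathcal O(n\epsilon^{-2})$ evaluation bounds for Grapiglia's quadratic regularization methods with finite-difference gradients. The main result concerns their BFGS versions, in exact arithmetic. In every dimension $n\ge3$, an infinitely differentiable convex function, with Lipschitz continuous gradient and Hessian and compact level sets, is constructed on which the iterates converge to a nonstationary point. Such a function exists for forward and for central differences, and also for rules that make the difference intervals arbitrarily small. With exact gradients, the same iteration generates arbitrarily small gradients on every convex function that is bounded below and has Lipschitz continuous gradient. The case of bounded model matrices and exactly solved subproblems is also considered. For $n\ge2$ and $\epsilon\to0$, the worst-case evaluation complexity of the central-difference method without a Lipschitz condition on the Hessian is shown to be $\Theta(n^2\epsilon^{-4})$, and the quadratic dependence of the forward-difference bound on the Lipschitz constant is shown to be attained.

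**Keywords:** Derivative-Free Methods; Finite-Differences; BFGS Update; Counterexamples; Worst-Case Complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function of which only values can be computed, and consider the task of finding a point $x$ such that
$$\|\nabla f(x)\|\le\epsilon. \tag{1}$$
For this task, Grapiglia [5] proposed two quadratic regularization methods in which the finite-difference interval is tied to the length of the previous step. Both need at most $\mathcal O(n\epsilon^{-2})$ function evaluations. For functions with Lipschitz continuous gradient in high dimension, this order is now known to be optimal, by the lower bounds of Xia and Yuan [14] and of Peng, Tang and Jia [12].

This leaves the hypotheses and the constants of [5] as candidates for improvement. Its analysis requires bounded model matrices $B_k$. However, its best-performing code, FDBFGS, and the central-difference code FCBFGS generate $B_k$ by the BFGS formula, with no bound imposed. The analysis of central differences also requires a Lipschitz continuous Hessian. Finally, the bounds are quadratic in the Lipschitz constant of the gradient, whereas the optimal dependence is linear.

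Boundedness of $B_k$ is a common hypothesis for regularized quasi-Newton methods [6], and the effect of growing matrices on trust-region methods is studied in [7]. For BFGS matrices, convexity is the classical substitute for this hypothesis. Powell [13] proved convergence of the line-search BFGS method on convex functions, and the counterexamples of Dai [3, 4] and Mascarenhas [9, 10] are nonconvex. It is also known that noise can corrupt the update, and remedies were developed by Berahas, Byrd and Nocedal [1] and by Xie, Byrd and Nocedal [15]. In the absence of noise, one might expect sufficiently accurate finite differences to inherit the convergence theory for convex functions.

In this paper it is shown that they do not. The results are the following.

- **Failure on smooth convex functions (Theorem 3.4, Corollary 3.5).** For $n\ge3$, any starting points and any initial regularization parameter, FDBFGS and FCBFGS can converge to a nonstationary point of a convex $C^\infty$ function that satisfies all the assumptions made on $f$ in [5]. The gradient can also be kept away from zero when the interval is an arbitrarily small constant, or an arbitrarily small continuous nondecreasing function of the previous step length. With exact gradients this cannot happen (Proposition 3.1).
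- **Central differences without a Lipschitz Hessian (Theorems 4.1 and 4.2).** With bounded matrices and $n\ge2$, the worst-case number of evaluations is $\Theta(n^2\epsilon^{-4})$ as $\epsilon\to0$. The lower bound is attained on convex functions.
- **The Lipschitz constant (Theorem 4.2).** For $n\ge2$, the quadratic dependence in the bound for forward differences is attained.

To the best of our knowledge, the first result is the first example in which the truncation error of finite differences alone makes a BFGS method fail on a smooth convex function while the relative gradient error tends to zero. The function is built along the run, as in [2, 3, 9]. The new ingredient is that an arbitrarily small *convex* perturbation can give the BFGS matrix an arbitrarily large eigenvalue, because finite-difference gradients of convex functions need not be co-coercive. All statements refer to exact arithmetic and exactly solved subproblems, and each example depends on the parameters of the method.

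Section 2 states the methods and collects auxiliary results. Section 3 treats the BFGS versions, and Section 4 treats bounded matrices.

## 2 Auxiliary Results

The assumptions below are numbered as in [5]. Each result specifies which of them it uses.

**A1.** $\nabla f$ is Lipschitz continuous with constant $L_1$.

**A2.** $f\ge f_{low}$ on $\mathbb R^n$ for some $f_{low}\in\mathbb R$.

**A3.** $\|B_k\|\le M$ for all $k$.

**A4.** $\nabla^2f$ is Lipschitz continuous with constant $L_2$.

The $i$th coordinate of $x$ is written $[x]_i$. The symbol $D_hf(x)$ denotes either the forward or the central finite-difference gradient:
$$[D_hf(x)]_i=\frac{f(x+he_i)-f(x)}{h}\qquad\text{or}\qquad[D_hf(x)]_i=\frac{f(x+he_i)-f(x-he_i)}{2h}.$$
By Taylor's theorem, $\|D_hf(x)-\nabla f(x)\|\le\sqrt nL_1h/2$ for both formulas under A1. Under A4, the error of the central formula is at most $\sqrt nL_2h^2/6$.

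Algorithms 1 and 2 of [5], with exact solution of the subproblems, can be written as follows. Here $\rho$ stands for the quantity $2^i\sigma_k$ of [5].

> **Algorithm 1. QRM with Forward or Central Finite-Differences**
>
> **Step 0.** Choose $x_0\ne x_1$, $B_1\succeq0$ and $\sigma_1>0$. Put $s_0=x_1-x_0$, $\rho_0=2\sigma_1$ and $k=1$.
>
> **Step 1.** Put $\rho=\max\{2\sigma_1,\rho_{k-1}/2\}$.
>
> **Step 1.1.** Compute $g=D_hf(x_k)$ with
> $$h=\frac{\sigma_1\|s_{k-1}\|}{2\sqrt n\,\rho}\ \ \text{(forward)},\qquad h=\left[\frac{3\sigma_1\|s_{k-1}\|}{2\sqrt n\,\rho}\right]^{1/2}\ \ \text{(central)}. \tag{2}$$
>
> **Step 1.2.** Compute $s=-(B_k+\rho I)^{-1}g$.
>
> **Step 1.3.** Go to Step 2 if
> $$f(x_k)-f(x_k+s)\ge\frac\rho4\|s\|^2-\frac{\sigma_1}4\|s_{k-1}\|^2. \tag{3}$$
> Otherwise double $\rho$ and return to Step 1.1.
>
> **Step 2.** Record $(\rho_k,h_k,g_k,s_k)=(\rho,h,g,s)$, put $x_{k+1}=x_k+s_k$, choose $B_{k+1}\succeq0$, increase $k$ and return to Step 1.

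Since $h$ must be positive, only runs with nonzero steps are considered. Write
$$U(B,s,y)=B-\frac{Bss^TB}{\langle Bs,s\rangle}+\frac{yy^T}{\langle s,y\rangle}.$$
The codes FDBFGS and FCBFGS of [5] take $B_1=I$ and
$$y_k=D_{h_k}f(x_{k+1})-g_k,\qquad B_{k+1}=\begin{cases}U(B_k,s_k,y_k)&\text{if }\langle s_k,y_k\rangle>0,\\ B_k&\text{otherwise.}\end{cases} \tag{4}$$
These matrices are positive definite.

The first two lemmas are versions of estimates from [5] that do not involve $\|B_k\|$.

**Lemma 2.1.** *Suppose that A1 holds and that a trial with $\rho\ge L_1$ violates (3). Then $E=\|g-\nabla f(x_k)\|$ satisfies*
$$4E>\rho\|s\|\qquad\text{and}\qquad4E^2>\rho\sigma_1\|s_{k-1}\|^2. \tag{5}$$

*Proof.* Since $B_k\succeq0$, we have $-\langle g,s\rangle\ge\rho\|s\|^2$. Thus A1 gives $f(x_k)-f(x_k+s)\ge\frac\rho2\|s\|^2-E\|s\|$. As (3) fails,
$$4E\|s\|>\rho\|s\|^2+\sigma_1\|s_{k-1}\|^2\ge2\sqrt{\rho\sigma_1}\,\|s\|\,\|s_{k-1}\|.$$
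In particular $s\neq0$, and (5) follows on dividing by $\|s\|$. □

**Lemma 2.2.** *Suppose that A2 holds, and let $\Delta=f(x_1)-f_{low}+\frac{\sigma_1}4\|s_0\|^2$. Then*
$$\sum_{k\ge1}\rho_k\|s_k\|^2\le8\Delta\qquad\text{and}\qquad\sum_{k\ge0}\sigma_1\|s_k\|^2\le8\Delta. \tag{6}$$

*Proof.* Summing (3) and using $\sigma_1\le\rho_k/2$ gives the first inequality. The second follows from the first and $\sigma_1\|s_0\|^2\le4\Delta$. □

The following lemma describes the finite differences of a function of one coordinate.

**Lemma 2.3.** *Let $f(x)=\varphi([x]_1)$ with $\varphi\in C^2$, and let $[s]_1>0$. Let $l$ and $u$ be the smallest and largest first coordinates of the points used to form $D_hf(x)$ and $D_hf(x+s)$. Then*
$$D_hf(x)=\gamma e_1,\qquad D_hf(x+s)-D_hf(x)=\kappa[s]_1e_1,$$
*where $\gamma$ is an average of $\varphi'$, and $\kappa$ is an average of $\varphi''$ over $(l,u)$ with a positive weight.*

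*Proof.* Let $J=[0,h]$ for forward differences and $J=[-h,h]$ for central differences. Then
$$\gamma=\frac1{|J|}\int_J\varphi'([x]_1+\xi)\,d\xi,\qquad\kappa=\frac1{|J|[s]_1}\int_J\int_0^{[s]_1}\varphi''([x]_1+\xi+\xi')\,d\xi'\,d\xi.\qquad\square$$

The last lemma shows that a very large eigenvalue confines the step to a hyperplane, and that this eigenvalue survives a nondegenerate update.

**Lemma 2.4.** *Let $\sigma>0$, and let $B_\alpha=A_\alpha+\lambda_\alpha w_\alpha w_\alpha^T$ be symmetric positive definite, with $\|w_\alpha\|=1$. Suppose that, as $\alpha\downarrow0$,*
$$A_\alpha\to A,\qquad w_\alpha\to w,\qquad\lambda_\alpha\to\infty,\qquad g_\alpha\to g.$$
*Put $P=I-ww^T$ and $C=PAP$.*

*(a) We have $C\succeq0$, and $s_\alpha=-(B_\alpha+\sigma I)^{-1}g_\alpha$ converges to $s=-(C+\sigma I)^{-1}Pg$.*

*(b) If also $y_\alpha\to y$, $\langle s,y\rangle>0$ and $\langle Cs,s\rangle>0$, then $U(B_\alpha,s_\alpha,y_\alpha)=A_\alpha^++\lambda_\alpha w_\alpha w_\alpha^T$, where $A^+_\alpha$ has a limit $A^+$ and $PA^+P=U(C,s,Py)$.*

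*Proof.* Let $P_\alpha=I-w_\alpha w_\alpha^T$. Then $C=\lim P_\alpha B_\alpha P_\alpha\succeq0$. The vectors $s_\alpha$ are bounded, because $\|s_\alpha\|\le\|g_\alpha\|/\sigma$, and
$$\lambda_\alpha\langle w_\alpha,s_\alpha\rangle w_\alpha=-g_\alpha-(A_\alpha+\sigma I)s_\alpha.$$
The right-hand side is bounded, so $\langle w_\alpha,s_\alpha\rangle\to0$. Applying $P_\alpha$, we see that every limit point $s$ of $s_\alpha$ satisfies $Ps=s$ and $(C+\sigma I)s=-Pg$. This proves (a).

Next, $B_\alpha s_\alpha=-g_\alpha-\sigma s_\alpha$ converges to $z=-g-\sigma s$, and $Pz=Cs$. Hence $\langle B_\alpha s_\alpha,s_\alpha\rangle\to\langle Cs,s\rangle$, and
$$A^+_\alpha\to A-\frac{zz^T}{\langle Cs,s\rangle}+\frac{yy^T}{\langle s,Py\rangle}.$$
Multiplying by $P$ on both sides gives (b). □

## 3 Methods with BFGS Updates

We start with the cases in which A3 is not needed. The proof is Powell's trace argument [13].

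**Proposition 3.1.** *Suppose that A1 and A2 hold, and consider an infinite run of Algorithm 1 with (4). Then $\liminf_k\|\nabla f(x_k)\|=0$ in each of the following cases:*

*(a) $f$ is convex, and $D_hf$ is replaced by $\nabla f$ throughout;*

*(b) $f$ is strongly convex and satisfies A4.*

*Proof.* In each trial the gradient error is at most $\Gamma\sigma_1\|s_{k-1}\|/\rho$, where $\Gamma=0$ in (a) and $\Gamma=\max\{L_1,L_2\}/4$ in (b). By (5), a rejected value $\rho\ge L_1$ satisfies $\rho^3<4\Gamma^2\sigma_1$. So $\{\rho_k\}$ is bounded. By (6), $s_k\to0$, and therefore $g_k-\nabla f(x_k)\to0$.

We claim that there is $K>0$ such that
$$\|y_k\|^2\le K\langle s_k,y_k\rangle\qquad\text{for all large }k. \tag{7}$$
In (a), this is the co-coercivity of $\nabla f$, with $K=L_1$ [11, Theorem 2.1.5]. In (b), the map $D_hf-\nabla f$ is Lipschitz continuous with constant $\sqrt nL_2h/2$, and $h_k\to0$. Thus $y_k=\nabla f(x_{k+1})-\nabla f(x_k)+o(\|s_k\|)$, and (7) follows from strong convexity and A1.

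If only finitely many updates are performed, then $g_k=-(B_k+\rho_kI)s_k\to0$. Otherwise, every sufficiently late update satisfies
$$0<\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+K-\frac{\|B_ks_k\|^2}{\langle B_ks_k,s_k\rangle}.$$
Hence the last quotient is at most $2K$ infinitely often. For those indices $\|B_ks_k\|\le2K\|s_k\|$, and so $\|g_k\|\le(2K+\rho_k)\|s_k\|\to0$. □

The rest of this section shows that the conclusion fails for convex functions and finite differences.

### 3.1 Setting

Put $\sigma=2\sigma_1$. In the example the first trial is always accepted, so that $\rho=\sigma$ throughout. Only the interval used at this value of $\rho$ matters, and (2) may be replaced by any rule of the form
$$h_k=\omega(\|s_{k-1}\|).$$
We call $\omega:(0,\infty)\to(0,\infty)$ *admissible* if it is continuous and nondecreasing, and $\omega(t)\le t/4$ for all large $t$. The rules (2) give the admissible functions $t/(4\sqrt n)$ and $(3t/(4\sqrt n))^{1/2}$. Positive constants and $e^{-1/t}$ are admissible too.

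Fix an admissible $\omega$, one of the two difference formulas, $x_1\in\mathbb R^3$ and $h_1>0$. The *run on* a function $F:\mathbb R^3\to\mathbb R$ is the recursion
$$g_k=D_{h_k}F(x_k),\quad s_k=-(B_k+\sigma I)^{-1}g_k,\quad x_{k+1}=x_k+s_k,\quad h_{k+1}=\omega(\|s_k\|),$$
with $B_1=I$ and update (4) applied to $F$. Let $t_k=[x_k]_1$. Let $X_k$ consist of $x_k$, $x_{k+1}$ and the points used to form $D_{h_k}F$ at these two points.

Define
$$a_1=e_1,\qquad a_2=e_2+\tfrac12e_1,\qquad a_3=e_3+\tfrac12e_1,$$
and the open convex cone
$$\mathcal K=\left\{s:\ |[s]_2|<\tfrac38[s]_1,\ \ |[s]_3|<\tfrac38[s]_1\right\}.$$
Then
$$\langle a_i,s\rangle>\tfrac18[s]_1>0\quad\text{and}\quad\|s\|<2[s]_1\qquad\text{for }s\in\mathcal K. \tag{8}$$
Moreover, $|\langle a_i,e_j\rangle|\le1$, with equality only for $j=i$.

Let $\mathcal V$ be the open set of vectors $v$ with positive coordinates for which the orthogonal projection of $e_1$ onto $v^\perp$ lies in $\mathcal K$. It contains the positive multiples of $(1,2,2)$, for which this projection is $(8,-2,-2)/9$.

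Iteration $k$ is called *good* if
$$s_k\in\mathcal K\qquad\text{and}\qquad F(x_k)-F(x_{k+1})>\tfrac\sigma4\|s_k\|^2.$$
A good iteration satisfies (3) with $\rho=\sigma$. For a good iteration $m$, put
$$\mu=-\frac{\langle g_m,s_m\rangle}{[s_m]_1}>0,\qquad v=g_m+\mu e_1,\qquad H=\omega(\mu/\sigma)+\mu/\sigma. \tag{9}$$
Thus $v\perp s_m$, and $\mu$ is the rate of descent per unit of the first coordinate.

A pair $(F,m)$ with $m\ge2$ is called *ready* if $F$ is convex and $C^\infty$, iterations $1,\dots,m$ of the run on $F$ are good, and the following conditions hold.

- **R1.** $v\in\mathcal V$, $\mu[v]_1<2\|v\|^2$, and $g_m$ and $s_m$ are linearly independent.
- **R2.** $h_{m+1}=h_m$.
- **R3.** $F$ is affine on $\Omega=\{x:\langle a_i,x\rangle>\langle a_i,x_m\rangle-H,\ i=1,2,3\}$.
- **R4.** $\langle a_i,x\rangle<\langle a_i,x_{m+1}\rangle+h_m$ for all $x\in X_1\cup\dots\cup X_{m-1}$ and $i=1,2,3$.

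Finally, fix a convex nondecreasing function $\chi\in C^\infty(\mathbb R)$ with
$$\chi(t)=0\ \ (t\le0),\qquad\chi''(t)>0\ \ (0<t<1),\qquad\chi(t)=t-\tfrac12\ \ (t\ge1).$$
It is obtained by integrating twice a smooth bump of integral one that is symmetric about $1/2$.

### 3.2 The construction

The construction starts from the pair given by the following lemma.

**Lemma 3.2.** *There is a ready pair $(F,m)$ such that $[\nabla F]_2\ge2$ everywhere, the derivatives of $F$ of every positive order are bounded, and those of orders two and three have norm at most $1/10$.*

*Proof.* Let $g=N(-8,2,2)$, $d=-g/\|g\|\in\mathcal K$ and $S=8N/(1+\sigma)$. Choose $N\ge1$ so large that $h_1<S/4$ and $\omega(t)\le t/4$ for $t\ge S$. For small $\eta>0$, let
$$F(x)=\langle g,x\rangle+\frac{\eta S}4\,\chi\!\left(\frac{4([x]_1-t_1)}S-1\right).$$
Its gradient is $g$ for $[x]_1\le t_1+S/4$, and $g+\eta e_1$ for $[x]_1\ge t_1+S/2$. Therefore $s_1=-g/(1+\sigma)$, $[s_1]_1=S$, $y_1=\eta e_1$ and
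$$B_2=I-dd^T+(\eta/S)e_1e_1^T.$$
Iteration 1 is good for small $\eta$, since its decrease tends to $(1+\sigma)\|s_1\|^2$.

As $\eta\to0$, the vector $\hat s=-(B_2+\sigma I)^{-1}(g+\eta e_1)$ tends to $-g/\sigma$. So $\hat s\in\mathcal K$ and $\|\hat s\|\ge S$ for small $\eta$. By induction, for every $k\ge2$ we have $h_k\le\|s_{k-1}\|/4<[s_{k-1}]_1/2$, the set $X_k$ lies in $\{[x]_1>t_1+S/2\}$, and
$$g_k=g+\eta e_1,\qquad B_k=B_2,\qquad s_k=\hat s,\qquad y_k=0.$$
These iterations are good, and R2–R4 hold for all large $m$.

As $\eta\to0$, we have $\mu\to9N$ and $v\to N(1,2,2)$, which gives the first two conditions in R1. Furthermore,
$$B_2(g+\eta e_1)=\eta\big((\eta/S-\sigma)e_1-[d]_1d\big).$$
For small $\eta$ this vector is not parallel to $g+\eta e_1$, because $\sigma e_1+[d]_1d$ is not parallel to $d$. So $g+\eta e_1$ is not an eigenvector of $B_2$, and it is therefore independent of $\hat s$. The bounds on the derivatives hold for small $\eta$. □

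The following lemma is the core of the argument. It reduces $\mu$ by a fixed factor while keeping the steps in $\mathcal K$.

**Lemma 3.3.** *Let $(F,m)$ be ready, with $\mu$ and $H$ as in (9). Let $\Lambda,\tau>0$, and let $J\ge1$ be an integer. Then there is a ready pair $(F',m')$, with $m'>m$ and*
$$F'(x)=F(x)+\varphi([x]_1)+\Psi(x),\qquad\varphi(t)=\frac{\mu\Lambda}2\,\chi\!\left(\frac{t-\bar t}\Lambda\right) \tag{10}$$
*for some $\bar t\in\mathbb R$, that has the following properties.*

*(a) $\Psi$ is convex, $C^\infty$ and nondecreasing in each variable. Its derivatives of every positive order are bounded, and those of orders $1,\dots,J$ have norm at most $\tau$.*

*(b) $F'=F$ on $X_1\cup\dots\cup X_{m-1}$.*

*(c) The rate $\mu'$ of $(F',m')$ satisfies $\mu'<2\mu/3$, and the run on $F'$ satisfies*
$$t_{m'}-t_m<36H+\Lambda,\qquad F'(x_m)-F'(x_{m'})<\mu(36H+\Lambda). \tag{11}$$

*Proof.* Write $g=g_m$, $h=h_m$, $d=s_m/\|s_m\|$ and $r_i=\langle a_i,x_{m+1}\rangle+h$. Take $\bar t=r_1+H$. From $\sigma\|s_m\|^2\le-\langle g,s_m\rangle=\mu[s_m]_1$ and R2, we get
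$$\|s_m\|\le\mu[d]_1/\sigma,\qquad h\le\omega(\mu/\sigma)<H. \tag{12}$$
Hence $X_m\subset\Omega$, the gradient of $F$ on $\Omega$ is $g$, and $y_m=0$ in the run on $F$.

The proof has four parts. Part 1 creates a large eigenvalue. Parts 2 and 3 analyze the recursion that results when this eigenvalue is infinite. Part 4 returns to a finite eigenvalue.

**Part 1: Creating a large eigenvalue.** By R4 and (8), the point $x_{m+1}+he_i$ is the only maximizer of $\langle a_i,\cdot\rangle$ on the finite set $X_1\cup\dots\cup X_m$. It is used only in forming $D_hF(x_{m+1})$. The maximum is $r_i$. Let $r_i'<r_i$ be the next largest value, and put
$$\psi_i(x)=c\,\chi\!\left(\frac{\langle a_i,x\rangle-r_i'}{r_i-r_i'}\right),$$
where $c=2h$ for forward differences and $c=4h$ for central differences. The function $\psi_i$ is convex, and it is affine where $\langle a_i,x\rangle\ge r_i$. It vanishes at all other points of $X_1\cup\dots\cup X_m$, and $D_h\psi_i(x_{m+1})=e_i$.

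Let $w\perp d$ be a unit vector with positive coordinates, and let $b>r_1$ and $\eta>0$. These will be chosen below. For small $\alpha>0$, the vector $z_\alpha=\alpha w+\alpha^3d$ has positive coordinates. Define
$$\zeta(t)=\chi\!\left(\frac{t-r_1}{b-r_1}\right),\qquad\Psi(x)=\eta\,\zeta([x]_1)+\sum_{i=1}^3[z_\alpha]_i\,\psi_i(x).$$
Property (a) holds once $b$ is fixed and $\eta$ and $\alpha$ are small. Since $\varphi$ and $\zeta$ vanish on $(-\infty,r_1]$, property (b) holds too.

The first $m$ iterations on $F'$ coincide with those on $F$, except that now $y_m=z_\alpha$. As $\langle s_m,z_\alpha\rangle=\alpha^3\|s_m\|>0$, the update is performed, and
$$B_{m+1}=\hat B+\lambda_\alpha w_\alpha w_\alpha^T,\qquad\hat B=B_m-\frac{B_ms_ms_m^TB_m}{\langle B_ms_m,s_m\rangle}, \tag{13}$$
where, as $\alpha\to0$,
$$w_\alpha=\frac{z_\alpha}{\|z_\alpha\|}\to w,\qquad\lambda_\alpha=\frac{\|z_\alpha\|^2}{\alpha^3\|s_m\|}\to\infty.$$

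Put $P=I-ww^T$ and $p=Pe_1$, and let $\nu$ be a unit vector orthogonal to $d$ and $w$. Since $B_m$ is positive definite, $\hat B$ is positive semidefinite and its kernel is spanned by $d$. Therefore $P\hat BP=\beta\nu\nu^T$ with $\beta>0$.

Let $G(x)=F(x)+(\varphi+\eta\zeta)([x]_1)$. The *planar run* starts from $x_{m+1}$, $h_{m+1}=h$ and $C_{m+1}=P\hat BP$, and is defined for $k>m$ by
$$\begin{gathered}g_k=D_{h_k}G(x_k),\quad s_k=-(C_k+\sigma I)^{-1}Pg_k,\quad x_{k+1}=x_k+s_k,\quad h_{k+1}=\omega(\|s_k\|),\\ y_k=D_{h_k}G(x_{k+1})-g_k,\qquad\kappa_k=[y_k]_1/[s_k]_1,\qquad C_{k+1}=\kappa_k\,pp^T.\end{gathered} \tag{14}$$
In Parts 2 and 3, quantities with index $k>m$ refer to this run. Since $g_{m+1}=g$, its first step is
$$s_{m+1}=-\frac{\langle g,d\rangle}\sigma\,d-\frac{\langle g,\nu\rangle}{\beta+\sigma}\,\nu. \tag{15}$$

**Part 2: The planar run for $w=v/\|v\|$ and $\eta=0$.** This run does not depend on $b$. By R1, $p\in\mathcal K$. Also $Pg=-\mu p$ and $p=[d]_1d+[\nu]_1\nu$. So (15) becomes
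$$s_{m+1}=\mu\left(\frac1\sigma-\frac1{\beta+\sigma}\right)[d]_1d+\frac{\mu}{\beta+\sigma}\,p\in\mathcal K.$$

We claim that, for all $k>m$,
$$s_k\in\mathcal K,\qquad\sigma\|s_k\|^2\le\mu[s_k]_1,\qquad\|s_k\|<H,\qquad h_k<H,\qquad X_k\subset\Omega. \tag{16}$$
These properties hold for $k=m$. Suppose that they hold up to $k-1$. Then $\|s_{k-1}\|\le\mu/\sigma$, so $h_k<H$, and by (8) the points used to form $g_k$ lie in $\Omega$. Lemma 2.3 gives $g_k=g+\gamma_ke_1$ with $0\le\gamma_k\le\mu/2$. For $k\ge m+2$, it also gives $0\le\kappa_{k-1}\le\max\varphi''$, and
$$s_k=\frac{\mu-\gamma_k}{\sigma+\kappa_{k-1}\|p\|^2}\,p\in\mathcal K. \tag{17}$$
In all cases, $\sigma\|s_k\|^2\le-\langle g_k,s_k\rangle=(\mu-\gamma_k)[s_k]_1$. The remaining claims in (16) follow.

Since $\langle g,s_k\rangle=-\mu[s_k]_1$ and $0\le\varphi'\le\mu/2$, we have for $k\ge m$
$$\frac\sigma2\|s_k\|^2\le\frac\mu2[s_k]_1\le G(x_k)-G(x_{k+1})\le\mu[s_k]_1. \tag{18}$$
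Thus all iterations are good. By (17), $t_k\to\infty$.

Let $l_k$ and $u_k=t_{k+1}+h_k$ be the smallest and largest first coordinates in $X_k$. We next show that
$$u_k>r_1\qquad\text{for all }k>m. \tag{19}$$
This is clear if $t_k>r_1$. If $t_k\le r_1$, it suffices to show that $h_k\ge h$. For $k=m+1$ this is an equality. For $k=m+2$, (15) gives $\|s_{k-1}\|\ge\mu[d]_1/\sigma$. For $k\ge m+3$, the function $\varphi([x]_1)$ vanishes on $X_{m+1},\dots,X_{k-1}$, so (17) gives $\|s_{k-1}\|=\mu\|p\|/\sigma\ge\mu[d]_1/\sigma$. In the last two cases, $h_k\ge\omega(\|s_m\|)=h$ by (12).

If $t_j\ge r_1+2H+\Lambda$, then $X_j$ lies where $\varphi'=\mu/2$, and $C_{j+1}=0$. Since each step is shorter than $H$, it follows that
$$C_k=0,\quad\kappa_k=0,\quad g_k=v-\frac\mu2e_1,\quad s_k=\frac{\mu p}{2\sigma},\quad h_k=\omega(\|s_k\|)\qquad\text{if }t_k\ge r_1+4H+\Lambda. \tag{20}$$

Let $q$ be the first index with $t_q>r_1+16H+\Lambda$, and let $m'$ be the first index with $t_{m'}>t_q+16H$. By (20), $l_{q-1}<l_q$. **Fix $b\in(l_{q-1},l_q)$.** Then $b>r_1+14H+\Lambda$. Since $l_k$ increases in the range (20), and $l_k\le t_k$ before it,
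$$l_k<b\qquad\text{for }m<k<q. \tag{21}$$
Let
$$\Omega'=\{x:\ [x]_1>b,\ \langle a_i,x\rangle>r_i\ \text{ for }i=1,2,3\}\subset\Omega.$$
The functions $G$ and $F'$ are affine on $\Omega'$ for every choice of $w$, $\eta$ and $\alpha$. By (8),
$$\langle a_i,x_q\rangle>\langle a_i,x_{m+1}\rangle+2H>r_i+H,\qquad\langle a_i,x_{m'}\rangle>\langle a_i,x_q\rangle+2H. \tag{22}$$
Consequently,
$$X_k\subset\Omega'\quad(k\ge q),\qquad t_{m'}-H>b,\qquad\langle a_i,x_{m'}\rangle-H>r_i. \tag{23}$$

The inequalities R4 hold at the index $m'$. Indeed, for $k<q$ we have $\langle a_i,x\rangle<\langle a_i,x_q\rangle+H$ on $X_k$, and (22) applies. For $q\le k<m'$, the interval $h_k$ equals $h_{m'}$ and $\langle a_i,x_{k+1}\rangle<\langle a_i,x_{m'+1}\rangle$.

By (20), the quantities (9) at the index $m'$ are $\mu/2$ and $v$. By R1,
$$\langle g_{m'},v\rangle=\|v\|^2-\tfrac12\mu[v]_1>0,$$
whereas $\langle s_{m'},v\rangle=0$. So R1 holds at $m'$. Finally, $r_1-t_m<2H$, $t_q-r_1\le17H+\Lambda$ and $t_{m'}-t_q\le17H$. Together with (18), this gives (11) with $G$ in place of $F'$.

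**Part 3: Making the updates nondegenerate.** Keep $b$, $q$ and $m'$ fixed. For $k\ge q$, replace the last rule in (14) by $C_{k+1}=C_k$. By (20), this does not change the run of Part 2.

Let $w_0$ and $\nu_0$ be the vectors used in Part 2, and for $\eta\ge0$ take
$$w=w_0\cos\eta+\nu_0\sin\eta,\qquad\nu=\nu_0\cos\eta-w_0\sin\eta.$$
Iterations $m+1,\dots,m'$ of the planar run depend continuously on $\eta$ near $0$. Since $g$ is not parallel to $d$, the numbers $\langle g,w_0\rangle$ and $\langle g,\nu_0\rangle$ are not both zero. Thus $\langle g,\nu\rangle\ne0$ for all small $\eta>0$.

The following conditions were verified in Part 2, and each of them is open:

> $(*)$ iterations $m+1,\dots,m'$ are good and have $X_k\subset\Omega$; (19), (21) and (23) hold for $k\le m'$; R1 and R4 hold at $m'$; the rate at $m'$ is less than $2\mu/3$; and (11) holds.

**Fix $\eta>0$** so small that $(*)$ still holds, $w$ has positive coordinates, $\langle g,\nu\rangle\ne0$, and the derivatives of $\eta\zeta$ of orders $1,\dots,J$ are at most $\tau/2$ in absolute value.

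Let $m<k<q$. By (19) and (21), the interval $(l_k,u_k)$ meets $(r_1,b)$, where $\zeta''>0$. Lemma 2.3 gives $y_k=\kappa_k[s_k]_1e_1$ with $\kappa_k>0$, and so $\langle s_k,y_k\rangle>0$. We also have $\langle C_ks_k,s_k\rangle>0$. For $k=m+1$ this follows from (15) and $\langle g,\nu\rangle\ne0$. For larger $k$, the quantity equals $\kappa_{k-1}[s_k]_1^2$.

Since $C_k$ has rank one, the first two terms of $U(C_k,s_k,Py_k)$ cancel. Therefore
$$U(C_k,s_k,Py_k)=\kappa_k\,pp^T=C_{k+1}\qquad(m<k<q). \tag{24}$$

**Part 4: The run on $F'$.** Let $\alpha\to0$, so that $F'\to G$ locally uniformly. We show by induction that, for $m<k\le m'+1$, the following hold in the run on $F'$:

- the point $x_k$ and the interval $h_k$ converge to those of the planar run;
- $B_k=A_{k,\alpha}+\lambda_\alpha w_\alpha w_\alpha^T$, where $A_{k,\alpha}$ has a limit $A_k$ with $PA_kP=C_k$.

For $k=m+1$ this is (13). Suppose that it holds for some $k\le m'$. Then $g_k$ converges to its planar counterpart, and by Lemma 2.4(a) so does $s_k$. Hence so do $x_{k+1}$, $h_{k+1}$ and $y_k$.

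If $k<q$, the update is performed for small $\alpha$, and Lemma 2.4(b) and (24) give the claim for $B_{k+1}$. If $k\ge q$, then $X_k\subset\Omega'$ for small $\alpha$. In this case $y_k$ is exactly zero and $B_{k+1}=B_k$, in agreement with $C_{k+1}=C_k$. This completes the induction.

**Fix $\alpha>0$** so small that (a) holds and the run on $F'$ satisfies $(*)$. This gives (c), R1, R4 and the goodness of iterations $1,\dots,m'$. For $q\le k\le m'$, both $B_k$ and $g_k$ are constant. So $s_{m'}=s_{m'-1}$, which gives R2. Finally, $\mu'<\mu$, so the new value of $H$ does not exceed the old one. By (23), the set in R3 for $(F',m')$ is contained in $\Omega'$, where $F'$ is affine. Thus $(F',m')$ is ready. □

### 3.3 The counterexample

Repeated application of Lemma 3.3 gives the main result.

**Theorem 3.4.** *Let $n\ge3$, $\sigma_1>0$ and $x_0\ne x_1$, and let $\omega$ be admissible. Consider Algorithm 1 with forward or central differences, with $B_1=I$ and update (4), and with $h=\omega(\|s_{k-1}\|)$ whenever $\rho=2\sigma_1$. There is a convex function $f\in C^\infty(\mathbb R^n)$, satisfying A1, A2 and A4 with $L_1=L_2=1$, on which the run is infinite, every first trial is accepted, $f(x_k)$ decreases strictly, and*
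$$\|\nabla f(x_k)\|\ge2\qquad\text{for all }k\ge1. \tag{25}$$
*If $\omega(t)=\mathcal O(\sqrt t)$ as $t\to0$, then $f$ can be chosen with compact level sets, and $\{x_k\}$ converges to a nonstationary point.*

*Proof.* Suppose first that $n=3$. Let $(F_1,m_1)$ be given by Lemma 3.2, with $h_1=\omega(\|s_0\|)$. Obtain $(F_{j+1},m_{j+1})$ from $(F_j,m_j)$ by Lemma 3.3, with
$$\Lambda_j=\Lambda_0/j^2,\qquad\tau_j=2^{-j}/10,\qquad J=j+2.$$
The rates satisfy $\mu_j\le(2/3)^{j-1}\mu_1$.

By (10), for $1\le r\le j+2$ the derivative of order $r$ of $F_{j+1}-F_j$ has norm at most
$$\tfrac12\mu_j\Lambda_j^{1-r}\sup|\chi^{(r)}|+\tau_j.$$
For each $r$, these bounds are summable in $j$. Also, $F_{j+1}-F_j$ vanishes at $x_1$. Therefore $F_j$ converges to a convex $C^\infty$ function $F_\infty$ with bounded gradient and $[\nabla F_\infty]_2\ge2$. If $\Lambda_0$ is chosen large enough in terms of $\mu_1$, the second and third derivatives of $F_\infty$ have norm at most $1/2$.

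By Lemma 3.3(b), the first $m_j-1$ iterations on $F_\infty$ are those on $F_j$. Hence all iterations on $F_\infty$ are good, and this run is the run of Algorithm 1. Since $H_j\le H_1$, (11) shows that the total decrease after iteration $m_1$ is at most
$$\sum_j\mu_j(36H_1+\Lambda_j)<\infty.$$
So the steps and the intervals are bounded, and $F_\infty$ is bounded below on $\bigcup_kX_k$.

For large $K$, define
$$f=K\chi(2+F_\infty/K).$$
This function is convex, nonnegative and $C^\infty$. Its second and third derivatives have norm at most $1/2+\mathcal O(1/K)\le3/4$. Near every point of $\bigcup_kX_k$ it equals $F_\infty+3K/2$. Thus it has the same run as $F_\infty$, and (25) holds.

For $n>3$, apply this function to the first three coordinates. Then $B_k$ is block diagonal and the other coordinates never move, so the same conclusions hold.

Finally, suppose that $\omega(t)=\mathcal O(\sqrt t)$. Then $\sum_j(36H_j+\Lambda_j)<\infty$. By (11) and (8), $\sum_k\|s_k\|<\infty$. So $\{x_k\}$ converges, and by (25) its limit is not stationary. All evaluation points lie in an open ball $\{\|x\|<R\}$ with $R\ge1$. Adding a small positive multiple of $\chi(\|x\|-R)$ to $f$ makes the level sets compact and preserves all the other properties. □

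Both rules in (2) satisfy $\omega(t)=\mathcal O(\sqrt t)$. This gives the following statement about the codes of [5].

**Corollary 3.5.** *Let $n\ge3$, $\sigma_1>0$ and $x_0\ne x_1$. Each of FDBFGS and FCBFGS converges, in exact arithmetic, to a nonstationary point of some convex $C^\infty$ function with compact level sets that satisfies A1, A2 and A4. In particular, without A3 there is no finite iteration bound in Theorems 3.3 and 4.3 of [5], even for convex objectives and BFGS matrices.*

**Remark 3.6.** In Theorem 3.4, the relative error of $g_k$ is at most $\sqrt n\,h_k/4$, which can be made arbitrarily small by the choice of $\omega$. The nonmonotone term in (3) is never used. By Proposition 3.1(b), the function in Corollary 3.5 cannot be strongly convex.

**Remark 3.7.** The proof of Proposition 3.1 uses convexity only to obtain (7), and it needs (7) only when an update is performed. So one may fix $K$ and skip every update that violates (7), in the spirit of the cautious rule of Li and Fukushima [8]. With the intervals (2), this restores $\liminf_k\|\nabla f(x_k)\|=0$ under A1 and A2, together with A4 for central differences.

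## 4 Methods with Bounded Matrices

We now return to the intervals (2) and assume A3. Central differences are analyzed in [5] only under A4. The following theorem gives a bound without that assumption.

**Theorem 4.1.** *Suppose that A1–A3 hold. Let Algorithm 1 with central differences perform $T$ iterations, with $\|\nabla f(x_k)\|>\epsilon$ for $k=1,\dots,T$. Let $\Delta$ be as in Lemma 2.2, and put*
$$\bar\rho=2\max\left\{\sigma_1,\ L_1,\ M,\ 7\left(nL_1^4\sigma_1\epsilon^{-2}\right)^{1/3}\right\}.$$
*Then*
$$T\le32\Delta\left[\frac{nL_1^4}{\sigma_1\epsilon^4}+\frac{M^2/\sigma_1+2\bar\rho}{\epsilon^2}\right]. \tag{26}$$
*Steps 1.1–1.3 of these iterations use at most $1+(2n+1)\big(2T+\log_2(\bar\rho/(2\sigma_1))\big)$ function evaluations. For $\epsilon\le1$, this is $\mathcal O(n^2\epsilon^{-4})$.*

*Proof.* Let $Q=\sqrt nL_1^2\sigma_1$. By A1 and (2), the gradient error $E$ of a trial satisfies
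$$E^2\le nL_1^2h^2/4\le Q\|s_{k-1}\|/\rho. \tag{27}$$
Suppose that a trial with $\rho\ge\max\{L_1,M\}$ is rejected at an iteration $k\le T$. By (5), $\|g\|\le2\rho\|s\|<8E$, and so $\epsilon<9E$. By (5) and (27),
$$4E^2>\rho\sigma_1\left(\rho E^2/Q\right)^2.$$
Hence $\rho^3<4Q^2/(\sigma_1E^2)<324\,nL_1^4\sigma_1\epsilon^{-2}$. Thus every rejected value is less than $\bar\rho/2$, and by induction $\rho_k\le\bar\rho$ for $k\le T$.

At each iteration $k\le T$, either $\|g_k\|>\epsilon/2$ or the error of $g_k$ exceeds $\epsilon/2$. In the first case,
$$\rho_k\|s_k\|^2\ge\frac{\rho_k\epsilon^2}{4(M+\rho_k)^2}\ge\frac{\epsilon^2}{4(M^2/\sigma_1+2\bar\rho)}.$$
In the second case, (27) and $\rho_k\ge2\sigma_1$ give
$$\sigma_1\|s_{k-1}\|^2\ge\frac{\sigma_1\epsilon^4}{4nL_1^4}.$$
Counting the iterations of each kind by (6) yields (26).

Iteration $k$ makes at most $2+\log_2(\rho_k/\rho_{k-1})$ trials, and each trial costs $2n+1$ evaluations. Summing over $k$ gives the evaluation count. □

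The last theorem shows that the leading term of (26) is attained. In the example, slow motion in one coordinate keeps the interval constant, and differences with that interval miss the gradient in all the other coordinates.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $L_1,\Delta_0,\sigma_1>0$, $\beta\ge0$ and $x_0\ne x_1$, and consider Algorithm 1 with $B_k=\beta I$ for all $k$. For every sufficiently small $\epsilon>0$, there is a function $f$ satisfying A1 and $f(x_1)-\inf f\le\Delta_0$ such that $\|\nabla f(x_k)\|>\epsilon$ for $k=1,\dots,T$, where*
$$T\ge\frac{c\,nL_1^4\Delta_0}{(\beta+\sigma_1)\epsilon^4}\ \ \text{(central)},\qquad T\ge\frac{c\,L_1^2\Delta_0}{(\beta+\sigma_1)\epsilon^2}\ \ \text{(forward)}. \tag{28}$$
*For central differences, $f$ is convex.*

*Proof.* We may assume that $x_1=0$. Put $h=23\epsilon/(\sqrt nL_1)$. Let $\delta$ be the step length for which (2), with $\rho=2\sigma_1$, returns this interval:
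$$\delta=\frac{2116\,\epsilon^2}{3\sqrt nL_1^2}\ \ \text{(central)},\qquad\delta=\frac{92\,\epsilon}{L_1}\ \ \text{(forward)}.$$
Let $\gamma=(\beta+2\sigma_1)\delta$ and $\ell=\Delta_0/(2\gamma)$.

Let $\vartheta(t)=t(1-t^2)^2$ for $|t|\le1$, and $\vartheta(t)=0$ otherwise. Then $\vartheta'(0)=1$, and $\vartheta'$ is Lipschitz continuous with constant $8$. Define
$$\psi(t)=\frac a4L_1t^2+\frac{L_1h^2}{16}\,\vartheta(t/h),$$
with $a=1$ for central differences and $a=0$ for forward differences, and
$$f(x)=-\gamma[x]_1+\frac{L_1}2\max\{0,[x]_1-\ell\}^2+\sum_{j=2}^n\psi([x]_j).$$
This function satisfies A1, and it is convex when $a=1$. For small $\epsilon$,
$$f(0)-\inf f\le\frac{\Delta_0}2+\frac{\gamma^2}{2L_1}+\frac{nL_1h^2}{16}\le\Delta_0.$$

The interval $h_1$ of the first trial does not depend on $\epsilon$, so $h\le h_1\le\ell/2$ for small $\epsilon$. For every interval at least $h$, the finite difference of $\psi$ at $0$ vanishes.

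Let $T=\lfloor\ell/(2\delta)\rfloor$. By induction, for $k\le T$ we have $x_k=(k-1)\delta e_1$, and the first trial has $\rho=2\sigma_1$, interval $h_1$ or $h$, $g=-\gamma e_1$ and $s=\delta e_1$. This trial is accepted, because the decrease is $\gamma\delta\ge2\sigma_1\delta^2$. At each of these iterates,
$$\|\nabla f(x_k)\|\ge\sqrt{n-1}\,\frac{L_1h}{16}\ge\frac{23}{16\sqrt2}\,\epsilon>\epsilon.$$
Since $\ell/(2\delta)=\Delta_0/(4(\beta+2\sigma_1)\delta^2)$, the bounds (28) follow. □

Each iteration costs at least $n$ evaluations. Hence, under A1–A3, the worst-case evaluation complexity of the central-difference method is $\Theta(n^2\epsilon^{-4})$ as $\epsilon\to0$. For $\beta=0$ and $\sigma_1\|s_0\|^2\le\Delta_0$, the first bound in (28) matches the leading term of (26) in every parameter, up to an absolute constant. The second bound shows that the factor $L_1^2/\sigma_1$ in Theorem 3.3 of [5] cannot be reduced in order. In comparison, $\mathcal O(nL_1\Delta_0\epsilon^{-2})$ evaluations suffice when $L_1$ and $\epsilon$ are known [12].

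## 5 Conclusion

This paper examined the two additional hypotheses in the complexity analysis of [5]. Without bounded matrices, the BFGS versions of the methods can converge to a nonstationary point of a smooth convex function of three or more variables. Convexity rules out this failure for exact gradients, but no admissible rule for the difference interval does so, however accurate it is. Without a Lipschitz continuous Hessian, the worst-case evaluation complexity of the central-difference method grows from $\mathcal O(n\epsilon^{-2})$ to $\Theta(n^2\epsilon^{-4})$.

The construction of Section 3 uses three variables and the regularization term in the step. It remains open whether the same failure can occur in two variables, or for the line-search BFGS method with finite-difference gradients.
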